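# The Gradient Complexity of Minimizing Convex Separable plus Biquadratic Quartic Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known fast gradient methods for convex quartic forms depend on a condition number that can grow with the dimension. Separable plus biquadratic (SPBQ) forms were recently proposed as a class of quartics that is cheaper to optimize. In this work, we determine how cheap it is. We show that a convex SPBQ form of size $n\times m$, plus any given closed convex function, can be minimized to relative error $\varepsilon$ with
$$O\Big(m\log\big(1+\tfrac1{m\varepsilon}\big)\Big)$$
gradient evaluations. The constant is absolute, so neither $n$ nor the coefficients affect the bound. The count is always $O(1/\varepsilon)$, and it is $O(\log(1/\varepsilon))$ for size $n\times2$. We then prove that, for every $m\ge2$ and all large $n$, no deterministic method does better by more than a constant factor, even when the added function is linear. Finally, we solve problems with any number of convex SPBQ constraints by second-order cone programs that converge at an absolute linear rate.

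## 1. Introduction

Deciding whether a quartic form is convex is strongly NP-hard [3], and this has motivated the study of structured families. Ahmadi, Dibek and Hall [2] treated sums of separable and quadratic polynomials. Naskar and Singh [12] replaced the quadratic part by a biquadratic form of size $n\times m$. They proposed small semidefinite programs for the case $m=2$ and reported large savings in running time. They also point out that their unconstrained problems have optimal value zero, because the objective is a form.

The problem becomes nontrivial once a linear term or a constraint is added. We therefore consider
$$p^*=\min_z\ p(z),\qquad p=f+\psi, \tag{1}$$
where $f$ is a convex SPBQ form and $\psi$ is a given closed proper convex function. We ask how many gradients of $f$ are needed to solve (1), and whether the size of the small block really governs the cost. We measure the error $\varepsilon$ in the minimizer. For linear $\psi$, this corresponds to relative error $\varepsilon^4$ in the objective.

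The closest work is that of Dragomir and Nesterov [8]. They minimize a convex quartic form plus a linear term with $O(\sqrt\kappa/\varepsilon)$ gradients, where $\kappa$ is a condition number relative to a Euclidean norm. By Theorem 2.1(a) below, a convex SPBQ form is within a factor $4$ of the fourth power of a weighted $\ell_4$ norm. Hence $\kappa\ge\frac12\sqrt{n+m}$ for every Euclidean norm.

For $\ell_4$-smooth problems with a quartic regularizer, Diakonikolas and Guzmán [7] obtain the dimension-free count $\varepsilon^{-4/3}$, up to logarithms, and show that it is nearly optimal in that generality. When one block of variables is small and the objective is smooth and strongly convex in the other, Gladin, Alkousa and Gasnikov [9] nest a gradient method inside a cutting-plane method, so the two iteration counts multiply. Bullins [6] and Nesterov [14] give higher-order methods for convex quartics.

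We prove that the best error after $k$ gradients is $k^{-1}e^{-\Theta(k/m)}$. This removes the dimension from the bound of [8], improves the exponent $4/3$ to $1$, and gives the exact order of the gain from a small block. We assume only convexity, and we use none of the statements about sos-convexity in [12].

**Definition 1.** An *SPBQ form of size $n\times m$* is a form in $z=(x,y)\in\mathbb R^n\times\mathbb R^m$ of the type
$$f=s+b,\qquad s(z)=\sum_i\alpha_ix_i^4+\sum_j\beta_jy_j^4,$$
where $b$ is quadratic in $x$ and quadratic in $y$. We take $\alpha_i,\beta_j>0$, since a convex form does not depend on a variable whose fourth power is absent. We write $\|z\|=s(z)^{1/4}$, and $|\cdot|$ is the Euclidean norm. The *even part* of $b$ is $\bar b=\sum c_{ij}x_i^2y_j^2$, where $c_{ij}$ is the coefficient of $x_i^2y_j^2$ in $b$.

**Definition 2.** A *$k$-gradient method* is a deterministic procedure that is given $s$, $\bar b$ and $\psi$, evaluates $f$ and $\nabla f$ at no more than $k$ adaptively chosen points, and returns a point. Computations on data already known are exact and are not counted.

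Section 2 shows that convexity forces the Hessian of an SPBQ form to be dominated by its diagonal. Section 3 constructs convex SPBQ forms whose Hessians are nevertheless singular on a prescribed subspace. Section 4 contains the main theorem, with the lower bound in Section 4.1 and the algorithm in Section 4.2. A lemma on matrices is proved in Appendix A.

## 2. What Does Convexity Force on an SPBQ Form?

For $z=(x,y)$ and $w=(u,v)$, put
$$h_z(w)=\tfrac12w^T\nabla^2f(z)w,\qquad D_z(w)=f(z+w)-f(z)-\nabla f(z)\cdot w.$$
Let $B(x,u;y,v)$ be the polarization of $b$ in each block. Then
$$h_z(w)=6\sum\alpha_ix_i^2u_i^2+6\sum\beta_jy_j^2v_j^2+b(u,y)+b(x,v)+4B(x,u;y,v). \tag{2}$$
For convex $f$, this is a positive semidefinite (psd) quadratic form in each of $z$ and $w$. Its diagonal part in $w$ is
$$\Lambda_z(w)=6\sum\alpha_ix_i^2u_i^2+6\sum\beta_jy_j^2v_j^2+\bar b(u,y)+\bar b(x,v),$$
which a method knows in advance. We also put $M_z(w)=h_z(w)+\|w\|^4$.

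**Theorem 2.1.** *Every convex SPBQ form satisfies the following inequalities.*

(a) $\|z\|^4\le f(z)\le4\|z\|^4$.

(b) $\bar b/9\le b\le9\bar b$.

(c) $\Lambda_z(u,0)/9\le h_z(u,0)\le9\Lambda_z(u,0)$, *and* $h_z(w)\le18\Lambda_z(w)\le216\|z\|^2\|w\|^2$.

(d) $M_z(w)/6\le D_z(w)\le8M_z(w)$.

*Proof.* (a) Setting $x=0$ and $v=0$ in (2) gives $b\ge0$. Setting $w=(x,-y)$ gives $6s-2b\ge0$. This proves (a). Replacing $(x,y)$ by $(\lambda x,y/\lambda)$ and optimizing over $\lambda$ also gives
$$b(x,y)\le6\|x\|^2\|y\|^2. \tag{3}$$

(b) Let $\sigma$ be a diagonal sign matrix. Write $x=x'+x''$ and $\sigma x=x'-x''$, so that $x'$ and $x''$ have disjoint supports. At $z=(x',ty)$ and $w=(x'',ty)$, formula (2) equals
$$6t^4\|y\|^4+\tfrac12t^2\big(3b(x,y)-b(\sigma x,y)\big).$$
Letting $t\to0$ gives $b(\sigma x,y)\le3b(x,y)$. The same holds in $y$. Hence changing signs in both blocks changes $b$ by a factor of at most $9$ in either direction. The average over all signs is $\bar b$, and (b) follows. This is the classical averaging argument for unconditional bases of Hilbert space [11].

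(c) The first claim follows from (2) and (b), and it holds for $(0,v)$ as well. Thus $h_z(w)\le2h_z(u,0)+2h_z(0,v)\le18\Lambda_z(w)$. By averaging, $\bar b$ also satisfies (3). The Cauchy–Schwarz inequality then gives
$$\Lambda_z(w)\le6(\|x\|^2+\|y\|^2)(\|u\|^2+\|v\|^2)\le12\|z\|^2\|w\|^2.$$

(d) We argue as in [14] and [8, Section 3]. Let $F$ be the symmetric four-linear form of $f$. Then $D_z(w)=h_z(w)+4F(z,w,w,w)+f(w)$. Since $F(\cdot,\cdot,w,w)$ is psd,
$$4|F(z,w,w,w)|\le4\sqrt{h_z(w)f(w)/6}\le\tfrac56\big(h_z(w)+f(w)\big).$$
Now apply (a). ∎

The function (1) has a minimizer $z^*$, because $f$ grows quartically. The optimality condition and (d) give
$$p(z)-p^*\ge D_{z^*}(z-z^*)\ge\tfrac16\|z-z^*\|^4. \tag{4}$$
In particular, the minimizer is unique.

## 3. A Convex SPBQ Form with a Prescribed Singular Hessian

In this section we embed a quadratic form in a convex SPBQ form. The quadratic form may be singular, so there is no room for a perturbation argument.

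Put $\ell=m-1\ge1$, and name the two blocks $(x_0,x)$ and $(y_0,y)$, with $y\in\mathbb R^\ell$. Let $E$ be a matrix with $\ell$ orthonormal columns. Let $A$ be symmetric, with
$$A\succeq EE^T,\qquad\|A-I\|_{\rm op}\le\tfrac1{16}.$$
Then the quadratic form
$$H(x,y)=x^TAx-2x^TEy+|y|^2=x^T(A-EE^T)x+|E^Tx-y|^2$$
is psd. Choose weights $a_i>0$ with $\sum1/a_i\le1$, and define
$$f_A=x_0^4+\sum a_ix_i^4+y_0^4+\ell\sum y_j^4+2x_0^2y_0^2+2|x|^2|y|^2+H(y_0x,x_0y).$$

**Theorem 3.1.** *The SPBQ form $f_A$ is convex. At $\bar z=(1,0,1,0)$ its gradient is $(8,0,8,0)$, and*
$$h_{\bar z}(u_0,u,v_0,v)=8(u_0^2+u_0v_0+v_0^2)+H(u,v).$$

*Proof.* Fix $z=(x_0,x,y_0,y)$ and $w=(u_0,u,v_0,v)$. Put
$$\xi=y_0u,\quad\xi'=v_0x,\quad\eta=u_0y,\quad\eta'=x_0v,\quad\bar H=H(\xi+\xi',\eta+\eta'),$$
$$\Sigma=(x_0u_0)^2+(x\cdot u)^2+(y_0v_0)^2+(y\cdot v)^2,$$
$$\Pi=u_0^2y_0^2+x_0^2v_0^2+|u|^2|y|^2+|x|^2|v|^2.$$
By Cauchy–Schwarz, the separable terms contribute at least $6\Sigma$ to $h_z(w)$. The next two terms contribute
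$$2\Pi+8x_0u_0y_0v_0+8(x\cdot u)(y\cdot v)\ge2\Pi-4\Sigma.$$
The last term contributes
$$\bar H+2\xi^TA\xi'+2x_0u_0\,y\cdot v-2u_0y_0\,x^TEv-2x_0v_0\,u^TEy\ \ge\ \bar H-\Sigma-\Pi-\tfrac18|\xi||\xi'|.$$
Here we wrote $A=I+(A-I)$ and used $\xi\cdot\xi'=y_0v_0\,x\cdot u$. It therefore suffices to prove
$$|\xi||\xi'|\le8(\bar H+\Pi+\Sigma). \tag{5}$$

Exchanging $z$ and $w$ if necessary, assume $|\eta|\le|\eta'|$. We have $|\xi'||\eta'|\le\Pi/2$ and $|\xi\cdot\xi'|\le\Sigma/2$. Since $\sqrt H$ is a seminorm,
$$\tfrac12|\xi+\xi'|\le\sqrt{H(\xi+\xi',0)}\le\sqrt{\bar H}+2|\eta'|.$$
Put $\Phi=|\xi'||\xi+\xi'|$. Then $|\xi'|^2\le\Phi+\Sigma/2$, and
$$\Phi\le2|\xi'|\sqrt{\bar H}+2\Pi\le\tfrac12|\xi'|^2+2\bar H+2\Pi.$$
Hence $\Phi\le4\bar H+4\Pi+\Sigma/2$. Finally, $|\xi||\xi'|\le\Phi+|\xi'|^2\le2\Phi+\Sigma/2$, which gives (5). The formulas at $\bar z$ follow by substitution. ∎

## 4. Optimal Minimization of Convex SPBQ Polynomials

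We now state the main result. Below, $c$ and $C$ are positive absolute constants.

**Theorem 4.1.** *Let $k\ge1$.*

(a) *For all $n$ and $m$, there is a $k$-gradient method whose output $\hat z$ satisfies*
$$p(\hat z)-p^*\le\Big(\frac Ck\,e^{-ck/m}\,\|z^*\|\Big)^4$$
*for every convex SPBQ form of size $n\times m$ and every closed proper convex $\psi$.*

(b) *Let $m\ge2$ and $n\ge2m+800k^2$. For every $k$-gradient method, there are a convex SPBQ form of size $n\times m$ and a linear $\psi$ such that $z^*\ne0$ and*
$$\|\hat z-z^*\|\ge\frac ck\,e^{-Ck/m}\,\|z^*\|.$$

By (4), part (a) also bounds the distance to $z^*$, and part (b) also bounds the objective gap. Solving for $k$ shows that, for $m\ge2$ and $\varepsilon$ below an absolute constant, the worst case over $n$ requires
$$\Theta\Big(m\log\big(1+\tfrac1{m\varepsilon}\big)\Big)$$
gradients to reach $\|\hat z-z^*\|\le\varepsilon\|z^*\|$. For linear $\psi$, Euler's identity gives $|p^*|=3f(z^*)$. Thus the same count holds for relative objective error $\varepsilon^4$.

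### 4.1. Unconstrained Case

We prove part (b). The matrix $A$ is chosen in response to the method, as in Nemirovski's lower bounds for linear equations [13]. The next lemma makes each of about $m$ directions cost many queries. We identify symmetric matrices with their quadratic forms.

**Lemma 4.2.** *Let $J,L\ge1$ be integers with $J\le\max(1,\ell/4)$. Put $d=J(2L+1)$ and $K=200\cdot40^{2L+2}$. Let $P$ project $\mathbb R^\ell\oplus\mathbb R^d$ onto $\mathbb R^\ell$, and let $g_1=\ell^{-1/2}(1,\dots,1)\in\mathbb R^\ell$. Consider a deterministic procedure that multiplies an unknown matrix by $JL$ adaptively chosen vectors. There are psd matrices $N_0,N_1$ and a vector $g\in\mathbb R^\ell$ with the following properties.*

(i) *The matrices $X_\nu=P+N_\nu-I$, $\nu=0,1$, have operator norm at most $1/16$ and give the procedure the same answers.*

(ii) *Put $e_0=g_1-g/J$ and $e_1=g_1$. Then $|e_\nu\cdot\xi|\le\frac12K\sqrt{JN_\nu(\xi)}$ for all $\xi$.*

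(iii) *We have $|g|^2=J$, $g_1\cdot g=1$ and $\ell|g|_4^4\le6J^2$, where $|\cdot|_4$ is the unweighted $\ell_4$ norm. Moreover, $N_0(g,\zeta)=0$ for some $\zeta\in\mathbb R^d$ with $|\zeta|\le|g|$.*

*Proof of Theorem 4.1(b).* Take
$$J=\min\{2k,\max(1,\lfloor\ell/4\rfloor)\},\qquad L=\lceil2k/J\rceil.$$
Then $JL\ge2k$, $d\le10k$ and $L\le1+16k/m$.

**The two forms.** There is an $n_1\times d$ sign matrix $Y$, with $n_1\le4d^2$, whose entries in a random row are four-wise independent uniform signs. This is the BCH construction of [4], over a field whose order is the power of two in $(d,2d]$. Define isometric embeddings
$$\iota(g',\zeta')=(g',\,n_1^{-1/2}Y\zeta'),\qquad\iota_\pm=(\iota,\pm\iota)/\sqrt2.$$
Give weight $a_i=4\ell$ to the $2\ell$ coordinates that come from $g'$, and weight $4n_1$ to the other $2n_1$ coordinates. Then $\sum1/a_i=1$, and the fourth moment of a sum of signs gives
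$$\sum a_i\,\iota_+(g',\zeta')_i^4\le2\ell|g'|_4^4+6|\zeta'|^4. \tag{6}$$

Let $E$ be the restriction of $\iota_+$ to $\mathbb R^\ell$. For a symmetric matrix $X$, put
$$A=I+\iota_+X\iota_+^T-\iota_-X\iota_-^T=I+\begin{pmatrix}0&\iota X\iota^T\\ \iota X\iota^T&0\end{pmatrix}.$$
The diagonal of $A$ does not depend on $X$. Hence neither do $s$ and $\bar b$. An evaluation of $f_A$ and its gradient needs only two products with $X$. The first block has size at most $2m+800k^2$, and any further variables can be given the term $x_i^4$ alone.

Set $r=(10^5JK)^{-1}$, $\tau=400\sqrt J\,r^3$ and
$$\psi=-8x_0-8y_0-\tau g_1\cdot y.$$
With these data, the method is a procedure of the kind in Lemma 4.2. Let $A_\nu$ and $H_\nu$ correspond to $X_\nu$. The ranges of $\iota_+$ and $\iota_-$ are orthogonal. Hence $\|A_\nu-I\|_{\rm op}\le1/16$, $A_\nu\succeq EE^T$, and
$$H_\nu(u,v)\ge N_\nu(\iota_+^Tu)+|P\iota_+^Tu-v|^2, \tag{7}$$
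with equality when $u$ is in the range of $\iota_+$. By Theorem 3.1 both forms are convex, and by (i) the method returns the same point for both.

**The two minimizers.** Put $p_\nu=f_{A_\nu}+\psi$ and
$$\phi_\nu(w)=p_\nu(\bar z+w)-p_\nu(\bar z)=D_{\bar z}(w)-\tau g_1\cdot v.$$
Let $w^{(\nu)}$ minimize $\phi_\nu$. Since $|e_\nu|\le1$, (ii) and (7) give $|e_\nu\cdot v|\le K\sqrt{JH_\nu(u,v)}$. Also $\tau^2K^2J=1.6\cdot10^{-5}r^4$. Therefore
$$\tau|e_\nu\cdot v|\le\tfrac16H_\nu(u,v)+2.4\cdot10^{-5}r^4. \tag{8}$$
By Theorems 2.1(d) and 3.1, $D_{\bar z}(w)\ge\frac16\big(H_\nu(u,v)+\|w\|^4\big)$.

For $\nu=1$, the inequality $\phi_1(w^{(1)})\le0$ and (8) give $\|w^{(1)}\|^4\le1.44\cdot10^{-4}r^4$. Hence $\|w^{(1)}\|\le r/8$.

For $\nu=0$, consider $w=rJ^{-1/2}(0,\iota_+(g,\zeta),0,g)$. By (iii), (6) and (7), it has $h_{\bar z}(w)=0$ and $\|w\|^4\le24r^4$. Thus
$$\phi_0(w^{(0)})\le192r^4-400r^4.$$
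On the other hand, $g_1=e_0+g/J$ and $|v|\le\|w\|$ for every $w$. So (8) gives
$$\phi_0(w)\ge-2.4\cdot10^{-5}r^4-400r^3\|w\|\qquad\text{for all }w.$$
Hence $\|w^{(0)}\|\ge r/2$.

The two minimizers are therefore at distance at least $3r/8$. Both have norm between $1$ and $2$, because $\|\bar z\|=2^{1/4}$ and $\|w^{(\nu)}\|^3\le6\tau$. For one of the two forms, the relative error is at least $r/11$. Finally, $r\ge ck^{-1}40^{-32k/m}$. ∎

### 4.2. Constrained Case

We prove part (a). The function $\psi$ is now arbitrary, so it may include the indicator of any closed convex set. After rescaling the variables, we may assume $\alpha_i=\beta_j=1$. Hessian products cost three gradients each, since
$$\nabla^2f(z)w=\tfrac12\big(\nabla f(z+w)-\nabla f(z-w)\big)-\nabla f(w).$$

We use the FISTA bound of Beck and Teboulle [5, Theorem 10.34]. Suppose that a convex function has an $L_0$-Lipschitz gradient in a Euclidean norm, and add to it a closed proper convex function. Then $i$ accelerated proximal steps from $0$ leave a gap of at most $2L_0\rho_0^2/(i+1)^2$, where $\rho_0$ is the norm of a minimizer.

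The first lemma is a step of iterative refinement in the sense of [1]. Put $\theta=(95/96)^{1/4}$.

**Lemma 4.3.** *Suppose that $p(z)-p^*\le3R^4$. Suppose also that we know a positive definite quadratic form $G$ with*
$$h_z\le G\le400h_z+\mu^2\|\cdot\|^2.$$
*Then $O(1+\mu/R)$ gradients give a point $z'$ with $p(z')-p^*\le3(\theta R)^4$.*

*Proof.* Put $\Delta=p(z)-p^*$ and
$$\chi(w)=\nabla f(z)\cdot w+\psi(z+w)-\psi(z),\qquad U=\chi+8M_z.$$
Theorem 2.1(d) and the convexity of $\chi$ give
$$48\,U(w/48)\le p(z+w)-p(z)\le U(w). \tag{9}$$
Hence the minimizer $\hat w$ of $U$ satisfies $-\Delta\le U(\hat w)\le-\Delta/48$.

For $0\le\lambda\le1$, we have
$$U(\hat w)\le U(\lambda\hat w)\le\lambda\chi(\hat w)+8\lambda^2h_z(\hat w)+8\lambda^4\|\hat w\|^4,$$
with equality at $\lambda=1$. The derivative of the right side at $1$ is therefore nonpositive. This gives
$$8h_z(\hat w)+24\|\hat w\|^4\le-U(\hat w)\le3R^4,$$
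and so $G(\hat w)\le400R^4+\mu^2R^2$.

Apply FISTA to $U$ in the norm $\sqrt G$, with smooth part $8h_z$ and $L_0=16$. After $\lceil32(20+\mu/R)\rceil$ steps, we have a point $w$ with $U(w)\le U(\hat w)+R^4/32$. By (9), the gap at $z'=z+w$ is at most $\frac{47}{48}\cdot3R^4+\frac1{32}R^4=3(\theta R)^4$. ∎

The second lemma restores the quality of a preconditioner at a cost proportional to the small block.

**Lemma 4.4.** *Let $Q$ be a positive definite quadratic form on $\mathbb R^n\times\mathbb R^m$. Suppose that we know a diagonal form $W$ and a quadratic form $G$ with*
$$W(u)\le Q(u,0)\le81W(u),\qquad Q\le G\le3600Q.$$
*Then $O(m)$ products with $Q$ give a form $G'$ with $Q\le G'\le400Q$.*

*Proof.* Write $Q(u,v)=S(v)+Q(u-\Xi_*v,0)$, where $S$ is the Schur complement. Let $\Xi v$ minimize $G(\cdot,v)$. Then $Q(\Xi v,v)\le G(\Xi_*v,v)\le3600S(v)$. Repeat the update
$$\Xi\leftarrow\Xi-\tfrac1{81}W^{-1}(Q_{xx}\Xi+Q_{xy})$$
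400 times. Each update uses $m$ products. It multiplies $\Xi-\Xi_*$ by a matrix that is self-adjoint for $Q_{xx}$ and has spectrum in $[0,80/81]$. Since $(80/81)^{800}<1/3600$, the final $\Xi$ satisfies $Q((\Xi-\Xi_*)v,0)\le S(v)$.

With $m$ further products, we obtain
$$G'(u,v)=2Q(\Xi v,v)+162\,W(u-\Xi v). \tag{10}$$
Writing $(u,v)=(\Xi v,v)+(u-\Xi v,0)$ shows that $Q\le G'$. Also $Q(\Xi v,v)\le2S(v)$ and $Q(u-\Xi v,0)\le2Q(u,v)$. Hence $G'\le328Q$. ∎

*Proof of Theorem 4.1(a).* **The starting point.** Let $z_0$ minimize $s+\psi$, and put $R_0=\|z_0\|$. By Theorem 2.1(a), $p(z_0)-p^*\le3R_0^4$. If $R_0=0$, we are done.

Adding the optimality conditions for $z_0$ and $z^*$ gives
$$\nabla s(z_0)\cdot(z_0-z^*)\le\nabla f(z^*)\cdot(z_0-z^*)\le\nabla f(z^*)\cdot z_0.$$
Since $f^{1/4}$ is a norm, the right side is at most $4f(z^*)^{3/4}f(z_0)^{1/4}\le16\|z^*\|^3R_0$. The left side is at least $4R_0^4-4R_0^3\|z^*\|$. It follows that $R_0\le2\|z^*\|$.

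Put $R_t=\theta^tR_0$. Stage $t$ applies Lemma 4.3 at $z_t$ with a form $G_t$, and produces $z_{t+1}$. Thus $p(z_t)-p^*\le3R_t^4$. By (4),
$$\|z_t-z^*\|\le3R_t,\qquad\|z_{t+1}-z_t\|\le6R_t,\qquad\|z_t\|\le7R_0.$$

**The preconditioners.** We maintain positive definite diagonal forms $\Omega_t$ such that, with $Q_t=h_{z_t}+\Omega_t$,
$$Q_t\le G_t\le400Q_t,\qquad\Omega_t\le20000\min(R_0,mR_t)^2\|\cdot\|^2. \tag{11}$$
Chains of decreasing regularization are also used in spectral sparsification [10]. Here the regularizer must in addition absorb the movement of the Hessian.

Let $T$ be the largest integer with $\theta^{-T}\le m$. For $t\le T$, take
$$\Omega_t=18\Lambda_{z_t}+R_0^2(n+m)^{-1/2}|\cdot|^2,\qquad G_t=2\Omega_t.$$
Theorem 2.1(c) gives (11), and no gradients are needed.

For $t\ge T$, put
$$\Gamma_t=18\Lambda_{z_{t+1}-z_t},\qquad\Omega_{t+1}=\tfrac12\Omega_t+\Gamma_t.$$
Since $\Gamma_t\le7776R_t^2\|\cdot\|^2$, the second inequality in (11) persists. The form $h_z(w)$ is psd in $z$, so
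$$h_{z_{t+1}}\le2h_{z_t}+2\Gamma_t,\qquad h_{z_t}\le2h_{z_{t+1}}+2\Gamma_t.$$
These inequalities give $Q_{t+1}\le3(Q_t+\Gamma_t)\le9Q_{t+1}$. Therefore
$$Q_{t+1}\le3(G_t+\Gamma_t)\le3600Q_{t+1}.$$
By Theorem 2.1(c), Lemma 4.4 applies with $W(u)=\frac19(\Lambda_{z_{t+1}}+\Omega_{t+1})(u,0)$. It produces $G_{t+1}$ from $O(m)$ gradients.

**The count.** By (11), stage $t$ costs $O(\min(\theta^{-t},m))$ gradients. Hence, for an absolute constant $C_1$, stages $0,\dots,t$ cost at most $C_1\theta^{-t}$ if $t\le T$, and at most $C_1m(t-T)$ if $t>T$.

Return $z_t$, where $t$ is the first stage that does not fit in the budget $k$. If $t\le T$, then $\theta^t<C_1/k$ and $k<C_1m$. If $t>T$, then $\theta^t\le(\theta m)^{-1}\theta^{k/(C_1m)}$. In both cases $\theta^t\le Ck^{-1}e^{-ck/m}$. Since $p(z_t)-p^*\le48\theta^{4t}\|z^*\|^4$, the proof is complete. ∎

When $\psi$ is separable, as with a linear term and box constraints, the uncounted subproblems are small. For $t\le T$, each proximal step splits into univariate problems. For $t>T$, formula (10) shows that it splits in $u$ once $v$ is fixed, which leaves a convex problem in $m$ variables. In particular, size $n\times2$ needs only univariate and bivariate minimization.

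We close with the case of several SPBQ constraints, which is considered in [12, Section 4.2]. Here we use whole Hessians.

**Proposition 1.** *Let $p_0,\dots,p_N$ be sums of a convex SPBQ form and an affine function. Consider minimizing $p_0$ subject to $p_i\le0$ for $i\ge1$. At a feasible point $z$, define*
$$\hat p_i(w)=p_i(z)+\nabla p_i(z)\cdot w+8M^{(i)}_z(w),$$
*where $M^{(i)}$ belongs to the $i$th form. Let $w$ minimize $\hat p_0$ subject to $\hat p_i\le0$ for $i\ge1$. Then $z+w$ is feasible, and its optimality gap is at most $47/48$ times that of $z$.*

*Proof.* Theorem 2.1(d) gives, for all $w'$,
$$p_i(z+w')\le\hat p_i(w'),\qquad\hat p_i(w'/48)\le\tfrac{47}{48}p_i(z)+\tfrac1{48}p_i(z+w').$$
The first inequality gives feasibility. If $z^*$ is optimal, the second shows that $(z^*-z)/48$ is feasible for the subproblem and achieves the stated decrease. ∎

Each $\hat p_i$ is a convex quadratic plus a positive combination of fourth powers of the variables. The subproblem is therefore a second-order cone program. No Slater condition is needed.

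## 5. Conclusion

Convexity forces an SPBQ form to be comparable to its separable part, and forces each diagonal block of its Hessian to be comparable to a known diagonal matrix. These facts lead to a method that needs $O(m\log(1+1/(m\varepsilon)))$ gradients. The forms of Section 3 show that this order is optimal. Thus the large block does not affect the worst-case count, and the small block helps precisely when $m$ is small compared with $1/\varepsilon$.

Our lower bound covers deterministic methods and $m\ge2$. We have not treated randomized methods or inexact solution of the subproblems, and we have not optimized the constants.

## Appendix A

We prove Lemma 4.2. Put $\rho=1/40$ and $\omega=\rho^{-(L+1)}$.

**Moves.** We make $J(L+1)$ moves, while maintaining an $\ell$-dimensional subspace $\mathcal F_t$ with $\mathcal F_0=\mathbb R^\ell$. Move $t$ selects a unit vector $r_t\in\mathcal F_{t-1}$. It also selects a unit vector $q_t\in\mathbb R^d$ orthogonal to $q_1,\dots,q_{t-1}$ and to all queries received so far. This is possible by the choice of $d$. We then set
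$$\mathcal F_t=(\mathcal F_{t-1}\cap r_t^\perp)\oplus\mathbb Rq_t.$$
The vectors $q_t$ are orthonormal, and so are the vectors $r_t$.

The moves form $J$ rounds. Each round consists of $L$ *query moves* followed by one *link move*. Let $t_j=j(L+1)-1$ be the time just before link $j$, and put $t_0=0$. Let $P'$ project onto the part of $\mathbb R^d$ orthogonal to all the $q_t$. At the end, we define
$$N_0(\xi)=|P'\xi|^2+\sum_t\big((q_t-\rho r_t)\cdot\xi\big)^2+\sum_{j<J}(\rho\,r_{t_j+1}\cdot\xi)^2,$$
$$N_1(\xi)=N_0(\xi)+(\rho\,r_{t_J+1}\cdot\xi)^2.$$
Thus
$$X_\nu=\sum_t\big(\lambda_tr_tr_t^T-\rho\,q_tr_t^T-\rho\,r_tq_t^T\big),\qquad\lambda_t\in\{\rho^2,2\rho^2\}. \tag{12}$$
Its norm is at most $2\rho^2+2\rho<1/16$.

**Query moves.** On receiving a query $\xi$ at move $t$, choose $r_t$ so that the projection of $\xi$ onto $\mathcal F_{t-1}$ is a multiple of $r_t$. Then $\xi$ is orthogonal to $\mathcal F_t$ and to all later $q_i$ and $r_i$. The first $t$ terms of (12) therefore determine the answer. The matrices $X_0$ and $X_1$ differ only in the last term, which comes after all queries. This proves (i).

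**Transport.** Define $T_t:\mathbb R^\ell\to\mathcal F_t$ by $T_0=I$ and
$$T_tv=T_{t-1}v+\rho^{-1}(r_t\cdot T_{t-1}v)(q_t-\rho r_t).$$
The step from $\mathcal F_{t-1}$ to $\mathcal F_t$ sends $r_t$ to $q_t/\rho$ and fixes the vectors orthogonal to $r_t$. Hence the singular values of $T_t$ are at least $1$, and their product is $\rho^{-t}$. Moreover,
$$|T_tv|^2-|T_{t-1}v|^2=(\rho^{-2}-1)(r_t\cdot T_{t-1}v)^2.$$
For $t'\le t$, it follows that
$$T_tv-T_{t'}v=\sum_{t'<i\le t}\kappa_i(q_i-\rho r_i),\qquad\sum\kappa_i^2\le2|T_tv|^2. \tag{13}$$

**Link moves.** At link $j<J$, we choose a new vector $g_{j+1}$. Fewer than $J$ singular values of $T_{t_j}$ exceed $\omega$. Since $J\le\ell/4$ in this case, there is a subspace $V$ of dimension at least $\ell/2$ that is orthogonal to $g_1,\dots,g_j$ and on which $|T_{t_j}v|\le\omega|v|$.

A vertex of $V\cap[-1,1]^\ell$ has at least $\ell/2$ coordinates equal to $\pm1$. Normalizing it gives a unit vector $g_{j+1}\in V$ whose squared coordinates are at most $2/\ell$. Averaging over the two signs of $g_{j+1}$ shows that one of them gives
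$$|g_1+\dots+g_{j+1}|_4^4\le|g_1+\dots+g_j|_4^4+(12j+2)/\ell. \tag{14}$$
We choose that sign. At the last link, we put $g_{J+1}=0$. At every link, we take
$$\gamma_j=T_{t_j}(g_j-g_{j+1}),\qquad r_{t_j+1}=\gamma_j/|\gamma_j|.$$
Note that $\gamma_j\neq0$. Also $|T_{t_{j-1}}g_j|\le\omega$, and hence $|T_{t_j}g_j|\le\omega^2$ and $|\gamma_j|\le2\omega^2$. Finally, put $g=g_1+\dots+g_J$.

**Proof of (ii).** For $1\le i\le J+1$, telescoping gives
$$g_1-g_i=\sum_{j<i}(T_{t_{j-1}}g_j-T_{t_j}g_j)+\sum_{j<i}\gamma_j+(T_{t_{i-1}}g_i-g_i).$$
By (13), the first sum is a combination of the vectors $q_t-\rho r_t$. Its terms use disjoint ranges of $t$, so the coefficient vector has norm at most $\sqrt{2J}\,\omega^2$. The second sum is a combination of the vectors $\rho r_{t_j+1}$, with coefficient norm at most $80\sqrt J\,\omega^2$. The last term has coefficient norm at most $\sqrt2\,\omega$, again by (13). Cauchy–Schwarz now gives
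$$|(g_1-g_i)\cdot\xi|\le100\,\omega^2\sqrt{JN_\nu(\xi)},$$
with $\nu=0$ for $i\le J$ and $\nu=1$ for $i=J+1$. Averaging over $i\le J$ proves the claim for $e_0$. Taking $i=J+1$ proves it for $e_1$.

**Proof of (iii).** The first three claims follow from the orthonormality of $g_1,\dots,g_J$ and from (14). Define $\xi=(g,\zeta)$, with $\zeta$ in the span of the $q_t$, by
$$q_t\cdot\xi=\rho\,r_t\cdot\xi\qquad\text{for all }t.$$
This is a valid recursion, because $r_t\in\mathbb R^\ell+\operatorname{span}(q_1,\dots,q_{t-1})$. We have $|\zeta|^2\le\rho^2|\xi|^2$, so $|\zeta|\le|g|$. By (13), $\gamma_j\cdot\xi=(g_j-g_{j+1})\cdot g=0$ for $j<J$. Every term of $N_0(\xi)$ therefore vanishes. ∎
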